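\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{{\rm E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Spiked random matrices in arbitrary impulsive noise:\\ limit experiments and optimal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low rank signal is observed by $N$ sensors in Gaussian noise whose unknown variance changes arbitrarily from sample to sample. We classify the limits of the likelihood ratio at the critical signal strength. Each limit combines a Gaussian sequence, produced by the bulk of the samples, with infinite spiked Wigner matrices, produced by the few least noisy ones. This yields a necessary and sufficient condition for consistent detection, the exact asymptotic minimax error, and tests that approach this error without knowing the variances. We also find the optimal accuracy for estimating the signal direction and the exact threshold for angle estimation. When the distribution function of the variances behaves like $t^\alpha$ at zero with $\alpha<2$, as in spiky K-distributed clutter, the usual phase transition disappears. Detection becomes possible at power $N^{1/2-1/\alpha}$, where the limit experiment is driven by a Poisson process. For $\alpha<1$ the optimal estimation accuracy is governed by a stable law.
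\end{abstract}

\section{Introduction}

Consider $n$ samples of white noise in dimension $N$, with $N/n\to c$, and add a signal of rank one and power $p$. The sample covariance matrix has an isolated eigenvalue when $p>\sqrt c$ \citep{BBP}. Below this value no test is consistent, and the log-likelihood ratio is asymptotically Gaussian \citep{OMH13,OMH14,Ona14}. These facts extend to several non-Gaussian signal models \citep{PWBM,BM,EJ}.

In array processing the noise is often impulsive: sample $i$ has its own variance $\tau_i$, called the texture \citep{OTKP}. Building on \citet{CPS}, \citet{Cou} showed that the robust scatter estimator of \citet{Mar} restores a spiked spectrum in this setting. He obtained a positive detectability threshold and, above it, the robust G-MUSIC angle estimator. His article closes by asking which estimator is optimal. Behind this lies the question of what any method can achieve in impulsive noise.

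Part of the answer is known when all the noise levels are of the same order. For finitely many levels, \citet{HYFB} found the best weights for principal component analysis, and \citet{BR} computed the minimal estimation error. \citet{ZM} treated noise that is correlated across both sensors and samples. Variance profiles in Wigner models are studied by \citet{DK} and by \citet{FM}, who note that variances close to zero can help detection. The picture in these works is that of a sharp threshold with a shifted location.

Standard impulsive models do not have comparable noise levels. In K-distributed clutter the textures follow a gamma law $\nu$ of shape $\alpha$, so that $\nu((0,t])$ is of order $t^\alpha$ near zero, and spiky clutter has small $\alpha$. The squared Student textures simulated by \citet{Cou} have $\alpha=1/2$. In such models a few samples are far quieter than the rest.

The present article solves the detection problem for arbitrary textures. At the critical signal strength, we identify every possible limit of the likelihood ratio. The Gaussian limit is one extreme case. At the other extreme there is no phase transition, and the data behave like an infinite Wigner matrix with a spike whose energy may be infinite. For one source and independent textures, the critical orders of the power are as follows.
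\begin{center}
\begin{tabular}{l|ccc}
 & detection & signal direction & angle of arrival\\ \hline
$\int t^{-2}\nu(dt)<\infty$ & $1$ & $1$ & $(\log N/N)^{1/2}$\\
$1<\alpha<2$ & $N^{1/2-1/\alpha}$ & $1$ & $(\log N/N)^{1/\alpha}$\\
$0<\alpha<1$ & $N^{1/2-1/\alpha}$ & $N^{1-1/\alpha}$ & $N^{-1/\alpha}\log N$
\end{tabular}
\end{center}
The last column uses the array geometry and the others do not. For each entry we determine the exact limiting performance. In the example of \citet{Cou}, where the robust spectral method needs constant power, the three orders are $N^{-3/2}$, $N^{-1}$ and $N^{-2}\log N$.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the main results, Theorems~\ref{th:1} and~\ref{th:2} on detection, and then treats estimation in Theorem~\ref{th:3} and angles in Theorem~\ref{th:4}. Section~\ref{sec:concl} contains concluding remarks and Section~\ref{sec:proof} the proofs.

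{\it Notations}: $X^*$ is the conjugate transpose of $X$, and $\Vert\cdot\Vert$ is the Euclidean or spectral norm. For random variables, $\Vert\cdot\Vert_q$ is the $L^q$ norm and $\Rightarrow$ is convergence in law. Unless otherwise stated, limits are taken as $N\to\infty$. A GUE matrix is Hermitian, with independent $\mathcal N(0,1)$ entries on the diagonal and $\CN(0,1)$ entries above it.

\section{Model and Motivation}\label{sec:model}

We observe
\begin{equation}\label{eq:model}
y_i=\sum_{l=1}^L\sqrt{p_l}\,a_ls_{li}+\sqrt{\tau_i}\,w_i\in\CC^N,\qquad 1\le i\le n .
\end{equation}

\begin{assumption}\label{as:1}
The sample size $n=n(N)$ is arbitrary, all random variables below are independent, and:
\begin{enumerate}
\item $0<\tau_1\le\dots\le\tau_n$ are deterministic and may depend on $N$;
\item $w_i\sim\CN(0,I_N)$;
\item $p_l=h_lp$, where $p=p(N)$, while $L$ and $h_1\ge\dots\ge h_L\ge0$ are fixed;
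\item $a_1,\dots,a_L$ are uniform on the unit sphere of $\CC^N$;
\item the $s_{li}$ are copies of a fixed variable $s$ with $\EE s=0$, $\EE|s|^2=1$ and $\EE e^{2\re(\bar zs)}\le e^{|z|^2}$ for all $z\in\CC$.
\end{enumerate}
\end{assumption}

The ordering of the textures is only a labelling convention. Item 5 implies $\EE s^2=0$, and it covers Gaussian, QPSK and uniform-phase signals. For $L=1$, unitary invariance makes Item 4 equivalent to taking the worst case over $a_1$.

We write $P_1$ for the law of \eqref{eq:model}, $P_0$ for its law without signal, and $\Lambda_N(h)=dP_1/dP_0$. The relevant strength of sample $i$ is
\[
\xi_{N,i}=\frac{p}{\tau_i\sqrt N},
\]
with $\xi_{N,i}=0$ for $i>n$.

\begin{assumption}\label{as:2}
There are $\xi_1\ge\xi_2\ge\dots\ge0$ and $\rho\ge0$ such that
\[
\xi_{N,i}\to\xi_i\ \text{ for each }i,\qquad \sum_i\xi_{N,i}^2\to\rho+\sum_i\xi_i^2<\infty .
\]
We set $r_l=h_l\sqrt\rho$.
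\end{assumption}

\begin{remark}[Generality]
Whenever $\sum_i\xi_{N,i}^2$ is bounded, every subsequence has a further subsequence satisfying Assumption~\ref{as:2}. The $\xi_i$ describe the samples that matter individually, and $\rho$ describes those that matter only collectively. Parameters of the same form classify the ergodic invariant laws on infinite Hermitian matrices \citep{OV}.
\end{remark}

Our examples use random textures.

\begin{assumption}\label{as:3}
$N/n\to c\in(0,\infty)$, and the $\tau_i$ are the ordered values of $n$ independent draws from a law $\nu$ on $(0,\infty)$, independent of the other variables.
\end{assumption}

We say that $\nu$ has \emph{index $\alpha$} if $\nu((0,t])\sim bt^\alpha$ as $t\downarrow0$, for some $b>0$. The points of a unit Poisson process on $(0,\infty)$ are denoted $\Gamma_1<\Gamma_2<\cdots$.

\section{Main Results}\label{sec:results}

\subsection{Detection}

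We first describe the limit experiment. Let $x_l$ be the infinite vector $(\sqrt{h_l\xi_i}\,\bar s_{li})_{i\ge1}$, and put
\[
\mu_d=\frac1{\sqrt d}\sum_lr_l^d,\qquad M_d=\sum_lr_l^d\,x_lx_l^*,
\]
with $0^0=1$. One observes real numbers $g_d$ and infinite Hermitian matrices $H_d$:
\begin{equation}\label{eq:limit}
g_d=\mu_d+\mathcal N(0,1)\quad(d\ge1),\qquad H_d=M_d+{\rm GUE}\quad(d\ge0).
\end{equation}
The noise terms are independent, and the null hypothesis is $h=0$. If only the top left $k\times k$ corners $H_d^{[k]}$ of the matrices are kept, the likelihood ratio is
\[
\Lambda^{(k)}(h)=\exp\Big(\sum_{d\ge1}\big(\mu_dg_d-\tfrac12\mu_d^2\big)\Big)\;
\EE_s\exp\Big(\sum_{d\ge0}\tr\big(M_d^{[k]}H_d^{[k]}-\tfrac12(M_d^{[k]})^2\big)\Big).
\]
Expectations of likelihood ratios are always taken under the null. Let $R_N$ be the smallest sum of the two error probabilities of a test of $P_0$ against $P_1$.

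\begin{theorem}[Limit experiment]\label{th:1}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold with $r_1<1$.
\begin{enumerate}
\item As $k\to\infty$, $\Lambda^{(k)}(h)$ converges in $L^1$ to an almost surely positive variable $\Lambda(h)$, the likelihood ratio of \eqref{eq:limit}.
\item Under $P_0$, $\Lambda_N(h)\Rightarrow\Lambda(h)$, jointly for any finite number of such $h$.
\end{enumerate}
In particular, $P_0$ and $P_1$ are mutually contiguous, and $R_N\to\EE\min(1,\Lambda(h))>0$.
\end{theorem}

Now let the textures be unknown. Fix $\delta_N\to0$ with $\delta_N\sqrt N\to\infty$, and let $\mathcal T_N$ be the set of vectors $\tau'$ with $\max_i|\log(\tau_i'/\tau_i)|\le\delta_N$. Define
\[
R_N^\circ=\inf_\phi\Big\{\sup_{\tau'\in\mathcal T_N}P_{0,\tau'}(\phi=1)+\sup_{\tau'\in\mathcal T_N}P_{1,\tau'}(\phi=0)\Big\}.
\]
The tests in this infimum may use every texture up to a factor $1+o(1)$. We will match them with tests that use none.

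Let $\Lambda_N^\circ$ be the likelihood ratio of the normalized samples $u_i=y_i/\Vert y_i\Vert$. For one Gaussian source,
\[
\Lambda_N^\circ=\EE_a\prod_{i=1}^n\frac{\tau_i}{\tau_i+p_1}\Big(1-\frac{p_1}{\tau_i+p_1}|a^*u_i|^2\Big)^{-N}.
\]
Let $\hat\Lambda_N$ be obtained from $\Lambda_N^\circ$ by replacing each $\tau_i$ with $\Vert y_i\Vert^2/N$. Finally, let $\Lambda^\circ$ be the likelihood ratio of \eqref{eq:limit} after $g_1$ and the diagonal of $H_0$ are erased.

\begin{theorem}[Optimal detection under unknown textures]\label{th:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold.
\begin{enumerate}
\item If $r_1<1$, then $\Lambda_N^\circ\Rightarrow\Lambda^\circ$ under $P_0$, and $\hat\Lambda_N-\Lambda_N^\circ\to0$ in probability under both hypotheses. Moreover,
\[
R_N^\circ\to\EE\min(1,\Lambda^\circ)>0 .
\]
The limiting error of the test $\{\hat\Lambda_N>t\}$ tends to this value as $t\to1$ through continuity points of the law of $\Lambda^\circ$.
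\item If $r_1\ge1$, then $R_N\le R_N^\circ\to0$.
\end{enumerate}
\end{theorem}

Only $\rho$ enters the threshold. The sum $\sum_i\xi_{N,i}^2$ can have an arbitrarily large limit while consistent detection remains impossible. For one Gaussian source the criterion can be stated without Assumption~\ref{as:2}. From now on, we write $\theta_i=p_1/\tau_i$.

\begin{corollary}[Detectability]\label{co:1}
Let Assumption~\ref{as:1} hold with $L=1$ and $s_i=s_{1i}$ Gaussian. Then $R_N\to0$ if and only if
\[
P\Big(\frac1N\sum_{i=1}^n\theta_i^2|s_i|^2\le1-\varepsilon\Big)\to0\qquad\text{for every }\varepsilon>0 .
\]
\end{corollary}

In the next statement the risks are conditional on the textures.

\begin{corollary}[Independent textures]\label{co:2}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold.
\begin{enumerate}
\item {\sf Sharp threshold.} Let $p=(c/\int t^{-2}\nu(dt))^{1/2}$ if the integral is finite, or $p=(c/(b\log n))^{1/2}$ if $\nu$ has index $2$. In probability, $R_N^\circ\to0$ if $h_1\ge1$, while for $h_1<1$
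\[
R_N^\circ\to{\rm erfc}(\sigma/\sqrt8),\qquad \sigma^2=\sum_{l,l'}\big(-\log(1-h_lh_{l'})-h_lh_{l'}\big).
\]
\item {\sf No threshold.} Let $\nu$ have index $\alpha<2$, and let $p=\sqrt N(bn)^{-1/\alpha}$. Then $R_N^\circ\Rightarrow\mathcal R(h)$, the minimal error of an observer who knows $(\Gamma_i)$ and sees
\[
(\Gamma_i\Gamma_j)^{-\frac1{2\alpha}}\sum_lh_l\bar s_{li}s_{lj}+\CN(0,1),\qquad1\le i<j<\infty .
\]
For $L=1$, almost surely, $\mathcal R$ is continuous on $(0,\infty)$, takes values in $(0,1)$, and has limits $1$ at zero and $0$ at infinity.
\end{enumerate}
\end{corollary}

For $1\le\alpha<2$ and $h_1>0$, the limiting spike $x_1$ almost surely has infinite norm. An observer who knew the signals would then detect without error. Yet by Theorem~\ref{th:1} the mixture over the signals is equivalent to pure noise.

\begin{remark}[Maronna's estimators]
In the notation of \citet{Cou}, put $f(t)=-\delta tv_c(t\gamma)/(1+\delta tv_c(t\gamma))$, with $\delta$ evaluated at $S^+$. The positive threshold of that article is $p_-=c/\int t^{-1}f(t)\nu(dt)$. The function $f$ is increasing, and positivity of $\delta'$ gives $\int f^2d\nu\le c$. By the Cauchy--Schwarz inequality, $p_-$ strictly exceeds $(c/\int t^{-2}\nu(dt))^{1/2}$ unless $\nu$ is a point mass. So no choice of Maronna's weight function makes $p_-$ optimal for a nondegenerate texture law.
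\end{remark}

\subsection{Estimation}

For the rest of Section~\ref{sec:results}, $L=1$, the signals $s_i$ are Gaussian, $a=a_1$, and $N/n\to c\in(0,\infty)$. Assumption~\ref{as:2} is not imposed. The function
\[
\Phi_N(m)=\frac{1-m}N\sum_{i=1}^n\frac{\theta_i^2|s_i|^2}{1+m\theta_i}
\]
decreases on $[0,1]$. Let $m_N$ be the solution of $\Phi_N(m)=1$, with $m_N=0$ if $\Phi_N(0)\le1$. Given estimates $\hat\tau_i$, let $\hat u$ be a leading unit eigenvector of
\begin{equation}\label{eq:C}
\hat C_N=\frac1N\sum_{i=1}^n\frac{p_1}{\hat\tau_i(\hat\tau_i+p_1)}\,y_iy_i^* .
\end{equation}
These are the weights of \citet{HYFB}. The next result shows that they are optimal over the whole range of textures and powers, including regimes where the accuracy remains random.

\begin{theorem}[Optimal estimation]\label{th:3}
For arbitrary sequences of textures and powers:
\begin{enumerate}
\item Every unit-vector estimator $\hat a$, even one that uses $\tau$ and $p_1$, satisfies $\EE|a^*\hat a|^2\le\EE m_N+o(1)$.
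\item If $\max_i|\hat\tau_i/\tau_i-1|\to0$ in probability, then $|a^*\hat u|^2-m_N\to0$ in probability.
\end{enumerate}
\end{theorem}

The norm of a very quiet sample contains a visible share of signal. This share can be removed by the triad formula of factor analysis. With $y_j,y_k$ the two shortest samples other than $y_i$, set
\begin{equation}\label{eq:triad}
\hat\tau_i=\frac1N\Big(\Vert y_i\Vert^2-\frac{|y_i^*y_j|\,|y_i^*y_k|}{|y_j^*y_k|}\Big).
\end{equation}

\begin{corollary}\label{co:3}
Under Assumption~\ref{as:3}, $\hat u$ attains the bound of Theorem~\ref{th:3} in the following cases.
\begin{enumerate}
\item Let $\nu$ be arbitrary, $p_1>0$ be fixed and $\hat\tau_i=\Vert y_i\Vert^2/N$. Then, in probability,
\[
|a^*\hat u|^2\to\sup\Big\{m\in(0,1):\ (1-m)\int\frac{p_1^2\,\nu(dt)}{t(t+mp_1)}\ge c\Big\},\qquad\sup\emptyset=0 .
\]
\item Let $\nu$ have index $\alpha<1$, let $p_1=hN(bn)^{-1/\alpha}$ with $h>0$, and use \eqref{eq:triad}. Then
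\[
|a^*\hat u|^2\Rightarrow\frac{hS_\alpha}{1+hS_\alpha},\qquad\text{where }\ \EE e^{-\lambda S_\alpha}=\exp\Big(-\frac{\pi\alpha}{\sin\pi\alpha}\lambda^\alpha\Big).
\]
\end{enumerate}
\end{corollary}

Since $m_N\le N^{-1}\sum_i\theta_i|s_i|^2$, for every index $\alpha<2$ there is a polynomially wide range of powers in which the source can be detected but its direction cannot be estimated.

\subsection{Application to angle estimation}

Now let $a=a(\varphi)=N^{-1/2}(e^{\imath j\varphi})_{j=0}^{N-1}$ be the steering vector of a uniform linear array. The electrical angle $\varphi$ is unknown, and distances between angles are measured on the circle. Let $\hat\varphi$ maximize $a(\cdot)^*\hat C_Na(\cdot)$, and put
\[
\mathcal I_N=\sum_{i=1}^n\big(\theta_i|s_i|^2-\log(1+\theta_i)\big),\qquad J_N=\sum_{i=1}^n\frac{\theta_i^2}{1+\theta_i}.
\]

\begin{theorem}[Localization threshold]\label{th:4}
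Fix $\varepsilon,\eta\in(0,1)$. For arbitrary sequences of textures and powers:
\begin{enumerate}
\item Every estimator $\tilde\varphi$, even one that uses $\tau$ and $p_1$, satisfies
\[
\inf_\varphi P(|\tilde\varphi-\varphi|\le\eta)\le P\big(\mathcal I_N>(1-\varepsilon)\log N\big)+\eta/\pi+o(1).
\]
\item If $\hat\tau_i=\tau_i$, or if $\hat\tau_i=\Vert y_i\Vert^2/N$ and $J_N\le\sqrt N$, then
\[
\inf_\varphi P(|\hat\varphi-\varphi|\le\eta)\ge P\big(\mathcal I_N>(1+\varepsilon)\log N\big)-o(1).
\]
\end{enumerate}
\end{theorem}

The transition takes place where $J_N$ is of order $\log N$, well inside the range in which the textures can be estimated. Call \emph{localization probability} the optimal value of the left-hand side in the limit $N\to\infty$, followed by $\eta\to0$.

\begin{corollary}\label{co:4}
Under Assumption~\ref{as:3}, the localization probability is $0$ for $h<1$ and $1$ for $h>1$ in the two cases
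\[
p_1=h\Big(\frac{2\log N}{n\int t^{-2}\nu(dt)}\Big)^{1/2}\ \text{(finite integral)},\qquad
p_1=h\Big(\frac{|\sin\pi\alpha|\log N}{\pi bn}\Big)^{1/\alpha}\ \text{(index }1<\alpha<2).
\]
For index $\alpha<1$ and $p_1=h(bn)^{-1/\alpha}\log N$, it equals $P(hS_\alpha>1)$. In all three cases it is attained by $\hat\varphi$ with $\hat\tau_i=\Vert y_i\Vert^2/N$.
\end{corollary}

For squared Student textures, $P(hS_{1/2}>1)={\rm erf}(\pi\sqrt h/4)$.

\section{Concluding Remarks}\label{sec:concl}

Robust scatter estimators are designed to limit the effect of loud samples. The limits of inference in \eqref{eq:model} are set by the quiet ones. The weights \eqref{eq:C} suppress loud samples more strongly than Maronna's do, and they also amplify quiet samples, which a bounded weight function cannot do.

A receiver adds a thermal noise floor $\tau_0$ to every texture. The theorems allow any such floor, including one that depends on $N$. If the clutter has index $\alpha<2$ and the floor is small and fixed, Corollary~\ref{co:2} gives a threshold of order $\tau_0^{1-\alpha/2}$. The rates in the introduction describe the regime where the floor is negligible.

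Theorems~\ref{th:3} and~\ref{th:4} concern one Gaussian source of known power. We have not treated their extension to several sources, or the cost of computing $\hat\Lambda_N$.

\section{Proof of the main results}\label{sec:proof}

\subsection{Notations}

Let $z_i=y_i/\sqrt{\tau_i}$ and $Z=[z_1,\dots,z_n]$, which is a standard complex Gaussian matrix under $P_0$. Let $A=[a_1,\dots,a_L]$ and $s_i=(s_{li})_l\in\CC^L$.

Under Assumption~\ref{as:2}, choose $k_N\to\infty$ so slowly that $\sum_{i\le k_N}(\xi_{N,i}-\xi_i)^2\to0$. Then
\begin{equation}\label{eq:tail}
\max_{i>k_N}\xi_{N,i}\to0,\qquad\sum_{i>k_N}\xi_{N,i}^2\to\rho .
\end{equation}
We may assume $n>k_N$ by appending samples of pure noise, for which $\xi_{N,i}=0$. We write $\xi_N$ for the vector $(\xi_{N,i})_i$.

For $\zeta\in[0,\infty)^n$, put $x_l[\zeta]=(\sqrt{h_l\zeta_i}\,\bar s_{li})_i$ and $M[\zeta]=N^{1/4}\sum_la_lx_l[\zeta]^*$. For an event $\mathcal E$ depending on $(A,s)$, define
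\[
\Lambda_N^{\mathcal E}[\zeta]=\EE_{A,s}\Big[1_{\mathcal E}\exp\big(2\re\tr M[\zeta]^*Z-\tr M[\zeta]^*M[\zeta]\big)\Big].
\]
We omit $\mathcal E$ when it is the whole space. Thus $\Lambda_N=\Lambda_N[\xi_N]$ and $\Vert\Lambda_N[\zeta]-\Lambda_N^{\mathcal E}[\zeta]\Vert_1=P(\mathcal E^c)$. With primes denoting an independent copy of $(A,s)$, Gaussian integration gives
\begin{equation}\label{eq:kernel}
\EE\big[\Lambda_N^{\mathcal E}[\zeta]\Lambda_N^{\mathcal E}[\tilde\zeta]\big]=\EE\big[1_{\mathcal E}1_{\mathcal E'}e^{\Omega(v)}\big],\qquad v_i=(\zeta_i\tilde\zeta_i)^{1/2},
\end{equation}
where
\[
\Omega(v)=2\sqrt N\re\sum_{l,l'}\sqrt{h_lh_{l'}}\,a_l^*a'_{l'}\sum_iv_i\bar s_{li}s'_{l'i}.
\]
The map $\Omega$ is linear in $v$. The variables $\sqrt Na_l^*a'_{l'}$ have bounded moments, so Rosenthal's inequality gives $\Vert\Omega(v)\Vert_q\le C_q\Vert v\Vert$ for every $q$.

We write $\wick F$ for the Wick ordering of a polynomial $F$ in centered Gaussian variables. For monomials $F_1,\dots,F_q$, the moment $\EE\prod_u\wick{F_u}$ is given by the Gaussian pairing formula, with pairs inside a single $F_u$ forbidden. Also $\wick{e^G}=e^{G-\EE G^2/2}$ for centered Gaussian $G$. See \citet[Chapter~3]{Jan}.

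\subsection{Overall proof strategy}

The second moment of $\Lambda_N$ is often infinite. We first find a truncation of the signals that controls it for all textures. This shows that $\Lambda_N[\zeta]$ is continuous in $\zeta$ for the Euclidean norm, uniformly in $N$. Continuity reduces the problem to finitely many strong samples and a diffuse remainder, and it also allows the textures to be estimated. We then expand the likelihood ratio in Wiener chaos. Each term is a Wick polynomial in cycles through the diffuse samples and in paths that join two strong samples. The cycles become the $g_d$ and the paths become the $H_d$.

For equal textures, conditioned second moments were used by \citet{PWBM}, cycle statistics by \citet{BM}, and Hermite expansions by \citet{KWB}. We adapt these ideas. The proofs of Theorems~\ref{th:3} and~\ref{th:4} are independent of this argument.

\subsection{Second moment and continuity}

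Assume $r_1<1$ and fix $\eta>0$ such that $\lambda(\rho+\eta)<1$, where $\lambda=(1+\eta)^3h_1^2$. For an integer $k_0$ and $K>0$, let
\[
\mathcal E(v)=\Big\{\Vert A\Vert^2\le1+\eta,\quad\max_{l,\,i\le k_0}|s_{li}|\le K,\quad\Big\Vert\sum_{i>k_0}v_i^2s_is_i^*\Big\Vert\le\rho+\eta\Big\}.
\]

\begin{lemma}\label{le:moment}
For fixed $k_0$ and $K$, the quantity $\EE[1_{\mathcal E(v)}1_{\mathcal E'(v)}e^{(1+\eta)\Omega(v)}]$ is bounded uniformly in $N$ and in $\Vert v\Vert\le K$.
\end{lemma}

\begin{proof}
Let $N^{(j)}=N(N+1)\cdots(N+j-1)$. For $a$ uniform on the sphere and $x\in\CC^N$,
\begin{equation}\label{eq:sphere}
\EE e^{2\re a^*x}=\sum_{j\ge0}\frac{\Vert x\Vert^{2j}}{j!\,N^{(j)}}\le e^{\Vert x\Vert^2/N}.
\end{equation}
Fix $(A',s')\in\mathcal E'(v)$ and $s_1,\dots,s_{k_0}$ with entries bounded by $K$, and drop the other two constraints in $\mathcal E(v)$. By \eqref{eq:sphere}, the average of $e^{(1+\eta)\Omega(v)}$ over $A$ is at most $\prod_le^{\lambda\Vert\omega_l\Vert^2}$, where $\omega_l=\sum_iv_i\bar s_{li}s_i'$. The vectors $\omega_l$ are conditionally independent.

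The part $\omega_l^0$ of $\omega_l$ with $i\le k_0$ has norm at most $k_0K^3\sqrt L$. Write $e^{\lambda\Vert\omega_l\Vert^2}=\EE_{\mathsf g}e^{2\sqrt\lambda\re\mathsf g^*\omega_l}$ with $\mathsf g\sim\CN(0,I_L)$, and average over the $s_{li}$ with $i>k_0$. Item 5 of Assumption~\ref{as:1} and the definition of $\mathcal E'(v)$ give
\[
\EE e^{\lambda\Vert\omega_l\Vert^2}\le\EE_{\mathsf g}\exp\big(2\sqrt\lambda\re\mathsf g^*\omega_l^0+\lambda(\rho+\eta)\Vert\mathsf g\Vert^2\big).
\]
This is bounded because $\lambda(\rho+\eta)<1$.
\end{proof}

\begin{lemma}\label{le:cont}
$\displaystyle\lim_{\delta\to0}\limsup_N\sup_{\Vert\zeta-\xi_N\Vert\le\delta}\Vert\Lambda_N[\zeta]-\Lambda_N\Vert_1=0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Let $v$ be one of the vectors $\xi_N$, $\zeta$ and $(\sqrt{\xi_{N,i}\zeta_i})_i$. Each lies within $\delta$ of $\xi_N$. We have $\Vert A\Vert\to1$ and, by \eqref{eq:tail}, $\sum_{i>k_N}\xi_{N,i}^2s_is_i^*\to\rho I_L$, both in probability. For $\delta\le1$,
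\[
\EE\Big\Vert\sum_{i>k_0}v_i^2s_is_i^*-\sum_{i>k_N}\xi_{N,i}^2s_is_i^*\Big\Vert\le L\sum_{i>k_0}\xi_i^2+C\delta+o(1).
\]
We can therefore fix $k_0$, and then $K$, so that the intersection $\mathcal E$ of the three events $\mathcal E(v)$ has probability at least $1-\varepsilon$ for all small $\delta$ and large $N$.

Expand $\Vert\Lambda_N^{\mathcal E}[\zeta]-\Lambda_N^{\mathcal E}[\xi_N]\Vert_2^2$ by \eqref{eq:kernel} and use $|e^x-e^y|\le|x-y|(e^x+e^y)$. H\"older's inequality, Lemma~\ref{le:moment} and the moment bound on $\Omega$ show that this squared norm is at most $C_\varepsilon\delta$. The distance in the statement is thus at most $2\varepsilon+\sqrt{C_\varepsilon\delta}$.
\end{proof}

\subsection{Cycles and paths}

We work under $P_0$. Let $B=N^{-1/2}\sum_{i>k_N}\xi_{N,i}z_iz_i^*$. For fixed $i,j$, define the cycles and paths
\[
\gamma_d=\tr B^d\quad(d\ge1),\qquad e_{d,ij}=N^{-1/2}z_i^*B^dz_j\quad(d\ge0).
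\]
Let $T_N=(\wick{\gamma_d},\wick{e_{d,ij}})$, and let $T=(\sqrt{d\rho^d}\,g_d,\ \rho^{d/2}H_{d,ij})$ under the null of \eqref{eq:limit}. Each function of these families considered below involves finitely many coordinates.

\begin{lemma}\label{le:wick}
$T_N\Rightarrow T$, with convergence of all joint moments. If $F$ is a polynomial and $\tilde F$ is a polynomial with $\wick{F(T)}=\tilde F(T)$, then $\Vert\wick{F(\gamma,e)}-\tilde F(T_N)\Vert_2\to0$.
\end{lemma}

\begin{proof}
It suffices to show that, for monomials $F_1,\dots,F_q$,
\begin{equation}\label{eq:wick}
\EE\prod_u\wick{F_u(\gamma,e)}\to\EE\prod_u\wick{F_u(T)}.
\end{equation}
Monomials of degree one then give the first claim, and expanding the square gives the second.

Write each cycle or path as a chain of letters, which are alternately entries of $Z$ and of $\bar Z$. Consecutive letters share either a row index or a column index. A row link has weight $N^{-1/2}$. A column link with index $i>k_N$ has weight $\xi_{N,i}$. The two end letters of a path have fixed column indices, smaller than $k_N$. A pairing with a nonzero contribution matches entries of $Z$ with entries of $\bar Z$, and matches each end with an end of the same index.

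Such a pairing arranges the links into loops, and the index is constant along each loop. After summation over that index, a row loop with $\ell$ links contributes $N^{1-\ell/2}$, and a column loop contributes $\sum_{i>k_N}\xi_{N,i}^\ell$. Loops with $\ell=1$ are forbidden, since the two letters of a link belong to the same $F_u$. By \eqref{eq:tail}, a loop with $\ell\ge3$ contributes $o(1)$. A loop with $\ell=2$ contributes $1$ or $\rho+o(1)$.

Only pairings in which every loop has two links survive. In these, whenever two letters are paired, so are their row neighbours and their column neighbours. The pairing therefore matches whole chains, taken from different $F_u$. Two cycles $\gamma_d$ can be matched in $d$ ways, and $e_{d,ij}$ can be matched with $e_{d,ji}$ in one way. Each such match has limiting weight $\rho^d$, and no other match is possible. This is the pairing formula for the right-hand side of \eqref{eq:wick}.
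\end{proof}

The coordinates $\wick{\gamma_1}$ and $\wick{e_{0,ii}}$ are functions of the norms $\Vert z_i\Vert$. We call them \emph{radial}. Under $P_0$ the norms are independent of $\mathcal U=\sigma(u_1,\dots,u_n)$.

\begin{lemma}\label{le:dir}
Each non-radial coordinate of $T_N$ is within $o(1)$ in $L^2$ of a $\mathcal U$-measurable variable.
\end{lemma}

\begin{proof}
Let $V_i=z_iz_i^*-I_N$ and $U_i=\EE[V_i\mid\mathcal U]=Nu_iu_i^*-I_N$. The part of $\wick{\gamma_d}$ with distinct column indices is
\[
\gamma_d'=N^{-d/2}\sum_{i_1,\dots,i_d>k_N\ {\rm distinct}}\xi_{N,i_1}\cdots\xi_{N,i_d}\tr(V_{i_1}\cdots V_{i_d}).
\]
It is orthogonal to the remaining part, whose terms have degree at least four in some column. The variable $\gamma_d''=\EE[\gamma_d'\mid\mathcal U]$ is obtained by replacing each $V_i$ with $U_i$.

In $\Vert\gamma_d''\Vert_2^2$, only pairs of tuples with the same set of indices contribute, and
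\[
\EE\big[(U_i)_{jk}(U_i)_{j'k'}\big]=\frac N{N+1}\Big(\delta_{jk'}\delta_{kj'}-\frac1N\delta_{jk}\delta_{j'k'}\Big).
\]
Using the first term at every index gives $d\rho^d+o(1)$, by the loop count above. Using the second term at $t\ge1$ indices removes these factors from both traces. The contribution is then $O(N^{-2t})$ if $t<d$, and $O(N^{2-2d})$ if $t=d$. For $d\ge2$ we conclude that
\[
\Vert\wick{\gamma_d}-\gamma_d'\Vert_2^2+\Vert\gamma_d'-\gamma_d''\Vert_2^2=\Vert\wick{\gamma_d}\Vert_2^2-\Vert\gamma_d''\Vert_2^2\to0 .
\]

A path $e_{d,ij}=N^{-1/2}\tr(z_jz_i^*B^d)$ is a trace of $d+1$ factors. If $i=j$, the extra factor becomes $V_i$ and then $U_i$. The same computation applies when $d+1\ge2$, with limit $\rho^d$. If $i\ne j$, the extra factor becomes $(\EE\Vert z_1\Vert)^2u_ju_i^*$. Its entries are uncorrelated with variance $1+o(1)$, so it is never removed, and the computation applies for all $d\ge0$.
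\end{proof}

\subsection{Proof of Theorem~\ref{th:1}}

Fix $k$. Let $\zeta^k$ have entries $\xi_i$ for $i\le k$, zero for $k<i\le k_N$, and $\xi_{N,i}$ for $i>k_N$. We claim that for each $\varepsilon>0$ there is a polynomial $F$ with
\begin{equation}\label{eq:approx}
\limsup_N\Vert\Lambda_N[\zeta^k]-F(T_N)\Vert_1\le\varepsilon,\qquad\Vert\Lambda^{(k)}-F(T)\Vert_1\le\varepsilon .
\end{equation}

{\it Truncation.} Choose $K\ge\sup_N\Vert\zeta^k\Vert$ so that $\mathcal H=\{\max_{l,\,i\le k}|s_{li}|\le K\}$ has probability at least $1-\varepsilon/2$. Let $\mathcal E=\mathcal E(\zeta^k)$ with $k_0=k$. Then $\mathcal E\subset\mathcal H$ and $P(\mathcal H\setminus\mathcal E)\to0$. The chaos component of order $j$ of $\Lambda_N^{\mathcal E}[\zeta^k]$ and its norm are
\[
X_j^{\mathcal E}=\frac1{j!}\EE_{A,s}\big[1_{\mathcal E}\,\wick{(2\re\tr M[\zeta^k]^*Z)^j}\big],\qquad
\Vert X_j^{\mathcal E}\Vert_2^2=\frac1{j!}\EE\big[1_{\mathcal E}1_{\mathcal E'}\Omega(\zeta^k)^j\big].
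\]
By Lemma~\ref{le:moment}, $\sum_j(1+\eta)^j\Vert X_j^{\mathcal E}\Vert_2^2$ is bounded. The components of high order are therefore negligible, uniformly in $N$.

{\it Reduction to Gaussian signals.} Fix $j$. Since $\Omega(\zeta^k)$ has bounded moments, $\Vert X_j^{\mathcal H}-X_j^{\mathcal E}\Vert_2\to0$. Replacing the $s_{li}$ with $i>k_N$ by Gaussian variables also changes $X_j^{\mathcal H}$ by $o(1)$ in $L^2$. Indeed, the squared distance is a combination, with coefficients $1,-2,1$, of three values of $\EE[1_{\mathcal H}1_{\mathcal H'}\Omega^j]/j!$, in which zero, one or both copies have been replaced. In all three cases the sums $\sum_{i>k_N}\xi_{N,i}\bar s_{li}s'_{l'i}$ converge, with all moments, to independent $\CN(0,\rho)$ variables. So the three values differ by $o(1)$.

{\it Identification.} Write $x_l=x_l[\zeta^k]$. By \eqref{eq:sphere}, the components of odd order vanish, and
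\[
X_{2j}^{\mathcal H}=\sum_{j_1+\dots+j_L=j}\EE_s\Big[1_{\mathcal H}\,\wick{\prod_l\frac{N^{j_l}}{N^{(j_l)}}\,\frac{(N^{-1/2}\Vert Zx_l\Vert^2)^{j_l}}{j_l!}}\Big].
\]
Given $Z$ and $s_1,\dots,s_k$, the vectors $N^{-1/4}Zx_l$ are now independent and Gaussian, with covariances $h_lB$. Let $x_l^{[k]}$ consist of the first $k$ entries of $x_l$, and let $e_d=(e_{d,ij})_{i,j\le k}$. As a power series in $t$, the conditional expectation of $\exp(tN^{-1/2}\Vert Zx_l\Vert^2)$ is
\[
\exp\Big(\sum_{d\ge1}\frac{(th_l)^d}d\gamma_d+\sum_{d\ge0}t^{d+1}h_l^d\,x_l^{[k]*}e_dx_l^{[k]}\Big).
\]
Thus $X_{2j}^{\mathcal H}$ is a Wick polynomial in the cycles and paths. Its coefficients converge, since $N^j/N^{(j)}\to1$. By Lemma~\ref{le:wick}, it is within $o(1)$ in $L^2$ of $\tilde F_j(T_N)$, where $\tilde F_j(T)$ is the coefficient of $t^j$ in $\EE_s[1_{\mathcal H}\wick{e^{G(t)}}]$ and
\[
G(t)=\sum_{d\ge1}t^d\mu_dg_d+\sum_{d\ge0}t^{d+1}\tr\big(M_d^{[k]}H_d^{[k]}\big).
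\]
The map $t\mapsto\EE_s[1_{\mathcal H}\wick{e^{G(t)}}]$ is analytic with values in $L^2$ for $|t|<1/r_1$. Its series therefore converges at $t=1$, and its value there is within $P(\mathcal H^c)$ of $\Lambda^{(k)}$ in $L^1$. A long enough partial sum of the $\tilde F_j$ proves \eqref{eq:approx}.

{\it Letting $k\to\infty$.} We have $\Vert\zeta^k-\xi_N\Vert^2\to\sum_{i>k}\xi_i^2$, so Lemma~\ref{le:cont} gives
\[
\lim_k\limsup_N\Vert\Lambda_N[\zeta^k]-\Lambda_N\Vert_1=0 .
\]
By \eqref{eq:approx} and Lemma~\ref{le:wick}, $\Vert\Lambda^{(k)}-\Lambda^{(k')}\Vert_1=\lim_N\Vert\Lambda_N[\zeta^k]-\Lambda_N[\zeta^{k'}]\Vert_1$. The martingale $\Lambda^{(k)}$ is thus Cauchy in $L^1$, and its limit $\Lambda$ is the likelihood ratio of \eqref{eq:limit}. It follows that \eqref{eq:approx} also holds for the pair $(\Lambda_N,\Lambda)$. This proves Item 2. The convergence is joint because $T_N$ does not depend on $h$.

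{\it Positivity.} Under \eqref{eq:limit}, the conditional law of finitely many real coordinates given all the others is a Gaussian mixture, so it has a positive density. Up to a null set, the event $\{\Lambda>0\}$ therefore does not depend on any given finite set of coordinates. Kolmogorov's zero-one law and $\EE\Lambda=1$ show that it has probability one.

Mutual contiguity now follows from Le Cam's first lemma. The last assertion follows from $R_N=\EE\min(1,\Lambda_N)$. \qed

\subsection{Proof of Theorem~\ref{th:2}}

Assume first that $r_1<1$. Since $T_N$ has bounded moments, the polynomial that approximates $(\Lambda_N,\Lambda)$ in \eqref{eq:approx} can be replaced by a bounded Lipschitz function $f$.

We have $\Lambda_N^\circ=\EE[\Lambda_N\mid\mathcal U]$. The radial coordinates are independent of $\mathcal U$, and the others are asymptotically $\mathcal U$-measurable by Lemma~\ref{le:dir}. Hence
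\begin{equation}\label{eq:cond}
\Vert\EE[f(T_N)\mid\mathcal U]-\bar f(T_N)\Vert_1\to0,
\end{equation}
where $\bar f$ is obtained by integrating the radial coordinates against their Gaussian limit. The variable $\bar f(T)$ approximates $\Lambda^\circ$ in $L^1$, so $\Lambda_N^\circ\Rightarrow\Lambda^\circ$.

{\it Upper bound.} The statistic $\hat\Lambda_N$ is $\EE[\Lambda_N[\zeta]\mid\mathcal U]$ evaluated at $\zeta_i=\xi_{N,i}N/\Vert z_i\Vert^2$. Under $P_0$, this $\zeta$ is independent of $\mathcal U$, and $\EE\Vert\zeta-\xi_N\Vert^2=O(1/N)$. Conditioning on $\zeta$ and applying Lemma~\ref{le:cont} gives $\Vert\hat\Lambda_N-\Lambda_N^\circ\Vert_1\to0$. By contiguity, the difference also vanishes in $P_1$-probability.

At a continuity point $t$, the two errors of the test $\{\hat\Lambda_N>t\}$ therefore converge to $P(\Lambda^\circ>t)$ and $\EE[\Lambda^\circ1_{\Lambda^\circ\le t}]$. The convergence is uniform on $\mathcal T_N$, since every sequence $\tau'\in\mathcal T_N$, once sorted, satisfies Assumption~\ref{as:2} with the same limits. The sum of the two limits tends to $\EE\min(1,\Lambda^\circ)$ as $t\to1$.

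{\it Lower bound.} Under both hypotheses, draw $\tau_i'=\tau_ie^{\delta_N\epsilon_i}$ with $\epsilon_i$ independent and uniform on $[-1,1]$. Now set $z_i=y_i/\sqrt{\tau_i'}$. The data are equivalent to $\mathcal U$ together with $O=(O_i)$, where
\[
O_i=\log(\Vert z_i\Vert^2/N)+\delta_N\epsilon_i .
\]
By Lemma~\ref{le:cont}, the likelihood ratio of the two mixtures is within $o(1)$ in $L^1$ of $\EE[\Lambda_N(Z)\mid\mathcal U,O]$.

Let $t_i=(\Vert z_i\Vert^2-N)/\sqrt N$. Since $\delta_N\sqrt N\to\infty$, the law of $(t_i,O_i)$ is within $o(1)$ in total variation of the product of its marginals. Let $t_i'$ be a conditionally independent copy of $t_i$ given $O_i$. The pairs $(t_i,t_i')$ are independent and identically distributed, have bounded fourth moments, and converge to a pair of independent standard normal variables.

The radial coordinates are $\sum_{i>k_N}\xi_{N,i}t_i$ and finitely many $t_i$. By \eqref{eq:tail} and the central limit theorem, they and their primed copies converge to two independent Gaussian vectors. Their conditional law given $O$ thus converges in probability to their unconditional limit. So \eqref{eq:cond} also holds with $(\mathcal U,O)$ in place of $\mathcal U$, and the likelihood ratio of the mixtures converges in law to $\Lambda^\circ$. This gives $\liminf R_N^\circ\ge\EE\min(1,\Lambda^\circ)$ and proves Item 1.

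{\it The case $r_1\ge1$.} Keep each sample independently with probability $q<r_1^{-2}$. By \eqref{eq:tail}, every subsequence has a further subsequence along which, almost surely, the retained samples satisfy Assumption~\ref{as:2} with $q\rho$ in place of $\rho$. Apply the test $\{\hat\Lambda_N>1\}$ to them. By Item 1, its limiting error is at most $2\EE\min(1,\Lambda^\circ)$, where $\Lambda^\circ$ now refers to the retained samples. Keeping only the observations $(g_d)_{d\ge2}$ bounds this by $2\,{\rm erfc}(\sigma/\sqrt8)$, with $\sigma^2=\sum_{d\ge2}(qr_1^2)^d/d$. This bound tends to zero as $q\uparrow r_1^{-2}$. \qed

\subsection{Proof of Corollaries~\ref{co:1} and~\ref{co:2}}

For Corollary~\ref{co:1}, take $p=p_1$ and let $V_N=\sum_i\xi_{N,i}^2|s_i|^2$. It suffices to prove the equivalence along subsequences on which either Assumption~\ref{as:2} holds or $\Vert\xi_N\Vert\to\infty$.

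In the first case, $V_N\Rightarrow\rho+\sum_i\xi_i^2|s_i|^2$, and the support of the limit has infimum $\rho$. The stated condition is then equivalent to $\rho\ge1$, and Theorems~\ref{th:1} and~\ref{th:2} apply.

In the second case, the bound $\EE e^{-V_N/x}\le(1+\Vert\xi_N\Vert^2/x)^{-1}$ gives
\begin{equation}\label{eq:small}
P(V_N\le x)\le ex/\Vert\xi_N\Vert^2,
\end{equation}
so the condition holds. To construct a test, add independent noise to the samples so as to reduce $\Vert\xi_N\Vert^2$ to a constant $K$. The statistic $\sum_i\xi_{N,i}(\Vert z_i\Vert^2-N)/\sqrt N$ then has mean zero and variance $K$ under $P_0$. The signal adds $V_N+o_P(1)$ to it. By Chebyshev's inequality and \eqref{eq:small}, thresholding at $K^{3/4}$ gives a limiting error $O(K^{-1/4})$. Hence $R_N\to0$.

In Item 1 of Corollary~\ref{co:2}, $\sum_i\xi_{N,i}^2\to1$ and $\xi_{N,1}\to0$ in probability. For a finite integral this is the law of large numbers. For index $2$ it follows from the weak law $\sum_i\tau_i^{-2}/(bn\log n)\to1$ and from $\tau_1^{-2}=O_P(n)$. Thus $\rho=1$ and $\xi_i=0$ for all $i$, and $\log\Lambda^\circ$ is Gaussian with variance $\sum_{d\ge2}\mu_d^2=\sigma^2$.

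For Item 2, if $\nu$ has index $\alpha$, then
\begin{equation}\label{eq:poisson}
\big((bn)^{-1/\alpha}\tau_i^{-1}\big)_i\Rightarrow\big(\Gamma_i^{-1/\alpha}\big)_i\qquad\text{in }\ell^q\text{ for every }q>\alpha .
\end{equation}
The finite-dimensional convergence is classical \citep{LWZ}. The entries smaller than $\varepsilon$ contribute $O(\varepsilon^{q-\alpha})$ in expectation to the $q$-th power of the norm, which gives convergence in $\ell^q$. Take $q=2$ and use a Skorokhod representation. Assumption~\ref{as:2} then holds almost surely with $\rho=0$ and $\xi_i=\Gamma_i^{-1/\alpha}$, and Theorem~\ref{th:2} gives the limit and its positivity.

For $L=1$, changing $h$ amounts to rescaling $\xi_N$, so Lemma~\ref{le:cont} gives continuity of $\mathcal R$ on $[0,\infty)$. The signal increases the second moments of the observations, so $\mathcal R(h)<1$ for $h>0$. Almost surely, two of the $s_i$ are nonzero. Thresholding the entries of a large finite corner therefore shows that $\mathcal R(h)\to0$ as $h\to\infty$. \qed

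\subsection{Proof of Theorem~\ref{th:3} and Corollary~\ref{co:3}}

Let $\beta_i=\theta_i/(1+\theta_i)$, $D=\diag(\beta_i)$ and $C=N^{-1}ZDZ^*$. This is \eqref{eq:C} with the true textures. Let $u$ be its leading eigenvector.

The posterior density of $a$ is proportional to $\exp(Na^*Ca)$. So $\EE[aa^*\mid Z]$ is diagonal in the eigenbasis of $C$. Exchanging two coordinates shows that its diagonal entries are ordered like the eigenvalues of $C$. Hence $u$ maximizes $\EE|a^*\hat a|^2$ among all estimators.

We use the following known facts. Let $W$ be an $(N-1)\times n$ standard complex Gaussian matrix and $G_0=N^{-1}D^{1/2}W^*WD^{1/2}$. Suppose that $N^{-1}\sum_i\delta_{\beta_i}\to\mu$ weakly on $[0,1]$, and set
\[
\psi(\omega)=\omega\Big(1+\int\frac\beta{\omega-\beta}\,\mu(d\beta)\Big).
\]
If $\omega>1$ and $\psi'(\omega)>0$, then almost surely $\limsup\Vert G_0\Vert<\psi(\omega)$ \citep{SC,BS}. Moreover, for $x$ of bounded norm and independent of $W$,
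\begin{equation}\label{eq:equiv}
x^*(\psi(\omega)-G_0)^{-1}x-\frac\omega{\psi(\omega)}\,x^*(\omega-D)^{-1}x\to0 .
\end{equation}
This is the deterministic equivalent of \citet{RM}, extended to real arguments by Vitali's theorem. The case where $\mu$ is concentrated at zero follows by replacing $\beta_i$ with $\max(\beta_i,\varepsilon)$ and letting $\varepsilon\to0$.

{\it Step 1: $m_N$ bounded away from zero.} Let $\mu_N=N^{-1}\sum_i\delta_{\beta_i}$ and $\chi_N=N^{-1}\sum_i\theta_i|s_i|^2\delta_{\beta_i}$. Since $(1-\beta_i)\theta_i=\beta_i$, almost surely the measures $(1-\beta)\chi_N$ have bounded mass and $(1-\beta)\chi_N-\beta\mu_N\to0$ weakly. Fix such a realization of the signals. Note that
\[
\Phi_N(m)=\int\frac\beta{\omega-\beta}\,d\chi_N\qquad\text{for }\omega=\frac1{1-m}.
\]
Consider a subsequence on which $m_N\to m>0$. We show that $|a^*u|^2\to m$ in probability, and that the ratio of the two largest eigenvalues of $C$ stays away from one.

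Suppose first that the mass of $\chi_N$ diverges. Then $\int\beta\,d\chi_N\to\infty$, so $m=1$ and $a^*Ca\to\infty$. The compression of $C$ to $a^\perp$ has bounded norm, and both claims follow.

Otherwise, pass to a subsequence on which $\mu_N\to\mu$ and $\chi_N\to\chi$. Then $(1-\beta)\chi=\beta\mu$ and $m<1$. The point $\omega_0=1/(1-m)$ satisfies $\int\beta(\omega_0-\beta)^{-1}d\chi=1$. With $\Delta=\int\beta(\omega_0-\beta)^{-2}d\chi>0$, we get
\[
\psi'(\omega_0)=1-\int\frac{\beta^2\,d\mu}{(\omega_0-\beta)^2}=\int\frac{\beta(\omega_0-\beta)-\beta(1-\beta)}{(\omega_0-\beta)^2}\,d\chi=(\omega_0-1)\Delta>0 .
\]
Let $W$ be the component of $Z$ in $a^\perp$, and let $x=N^{-1/2}D^{1/2}Z^*a$. The matrices $C$ and $G_0+xx^*$ have the same nonzero eigenvalues. By Chebyshev's inequality, $\sum_i|x_i|^2\delta_{\beta_i}\to\beta(\chi+\mu)$ in probability. Put $F_N(\lambda)=x^*(\lambda-G_0)^{-1}x$. For $\omega$ near $\omega_0$, \eqref{eq:equiv} gives
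\[
F_N(\psi(\omega))\to1+\frac\omega{\psi(\omega)}\Big(\int\frac\beta{\omega-\beta}\,d\chi-1\Big).
\]
At $\omega_0$ the limit equals one and has derivative $-\omega_0\Delta/\psi(\omega_0)$.

The largest eigenvalue $\lambda_1$ of $C$ solves $F_N(\lambda_1)=1$, so $\lambda_1\to\psi(\omega_0)$. The second eigenvalue is at most $\Vert G_0\Vert$, which gives the gap. Since $F_N$ is convex, its derivative converges too. The eigenvector of $G_0+xx^*$ is proportional to $(\lambda_1-G_0)^{-1}x$, and therefore
\[
|a^*u|^2=\frac1{\lambda_1|F_N'(\lambda_1)|}\to\frac{\psi'(\omega_0)}{\omega_0\Delta}=\frac{\omega_0-1}{\omega_0}=m .
\]

{\it Step 2: proof of Item 1.} Fix $\varepsilon>0$ and give the observer $\lceil\sqrt N\rceil$ further samples, each with $\theta_i=\varepsilon\sqrt N$. This adds $\varepsilon(1-m)/m+o_P(1)$ to $\Phi_N(m)$, uniformly for $m$ away from zero. The function $\Phi_N(m)/(1-m)$ decreases, and $1/(1-m)$ has slope at least one. So, with probability tending to one, the new root $m_N^+$ satisfies
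\[
\frac\varepsilon{2+2\varepsilon}\le m_N^+\le m_N+2\sqrt\varepsilon .
\]
Step 1 applies to the enlarged sample. Every estimator thus satisfies $\EE|a^*\hat a|^2\le\EE m_N+2\sqrt\varepsilon+o(1)$. Let $\varepsilon\to0$.

{\it Step 3: proof of Item 2.} The hypothesis gives $\Vert\hat C_N-C\Vert=o_P(\Vert C\Vert)$. By Step 1 and its spectral gap, $(m_N-|a^*\hat u|^2)_+\to0$ in probability. Together with Item 1, this gives convergence of $|a^*\hat u|^2-m_N$ to zero in $L^1$. \qed

\medskip
We turn to Corollary~\ref{co:3}. In Item 1, the limit of $m_N$ follows from the law of large numbers applied to $\Phi_N(m)$ for each $m\in(0,1)$. If $\int t^{-1}\nu(dt)<\infty$, then $\max_i\theta_i|s_i|^2/N\to0$. So $\max_i|\hat\tau_i/\tau_i-1|\to0$, and Theorem~\ref{th:3} applies.

If the integral is infinite, the limit of $m_N$ is one. With probability tending to one, $\hat\tau_i\ge\tau_i/2$ for all $i$, so the compression of $\hat C_N$ to $a^\perp$ is bounded. The samples with $\tau_i\ge\varepsilon$ contribute $c^{-1}p_1\int_{t\ge\varepsilon}t^{-1}\nu(dt)+o_P(1)$ to $a^*\hat C_Na$. Hence $a^*\hat C_Na\to\infty$ and $|a^*\hat u|^2\to1$.

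In Item 2, apply \eqref{eq:poisson} with $q=1$. It gives $\Phi_N(m)\Rightarrow hS_\alpha(1-m)/m$, where $S_\alpha=\sum_i\Gamma_i^{-1/\alpha}|s_i|^2$. The Laplace functional of the Poisson process gives $\EE e^{-\lambda S_\alpha}=\exp(-\Gamma(1-\alpha)\Gamma(1+\alpha)\lambda^\alpha)$, which is the stated transform.

It remains to check that \eqref{eq:triad} is consistent. Put $\ell_i=\sqrt{\theta_i/N}\,s_i$ and $G_{ij}=z_i^*z_j/N$. Since $\max_i|\ell_i|$ is tight, $G_{ij}=\bar\ell_i\ell_j+\delta_{ij}+o_P(1)$ uniformly in $i,j$. By \eqref{eq:poisson}, the indices of the three shortest samples are then tight, so their values $|\ell_j|$ are bounded away from zero in probability. Thus $\hat\tau_i/\tau_i=G_{ii}-|G_{ij}G_{ik}/G_{jk}|\to1$ uniformly in $i$. \qed

\subsection{Proof of Theorem~\ref{th:4} and Corollary~\ref{co:4}}

The log-likelihood ratio of angle $\phi$ against pure noise is
\[
Q(\phi)=\sum_i\big(\beta_i|a(\phi)^*z_i|^2-\log(1+\theta_i)\big).
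\]
At the true angle it has the law of $\mathcal I_N$.

For Item 1 we use the information-density argument of channel coding \citep{VH}. Draw $\varphi$ uniformly among the angles $\varphi_j=2\pi j/N$, whose steering vectors are orthonormal. Under $P_0$, the variables
\[
X_j=e^{Q(\varphi_j)}1\{Q(\varphi_j)\le(1-\varepsilon)\log N\}
\]
are independent, with mean at most $1$ and variance at most $N^{1-\varepsilon}$. By a change of measure, the probability of success is at most
\[
P\big(\mathcal I_N>(1-\varepsilon)\log N\big)+\EE\max_\phi\frac1N\sum_{j:\,|\varphi_j-\phi|\le\eta}X_j .
\]
By Doob's inequality for the centered partial sums, the last term is at most $\eta/\pi+O(N^{-\varepsilon/2})$.

For Item 2, let $Q_0$ be $Q$ with $z_i$ replaced by $w_i$. Multiplying $a(\phi)$ by a phase, we may assume that its derivative is orthogonal to it and has norm at most $N$. Then
\[
\EE e^{Q_0(\phi)}=1,\qquad\EE\big[e^{Q_0(\phi)}Q_0'(\phi)^2\big]\le2N^2\sum_i\beta_i^2(1+\theta_i)=2N^2J_N .
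\]
Since $\sup e^{Q_0}\le e^{Q_0(0)}+\int e^{Q_0}|Q_0'|$, it follows that $\EE\sup e^{Q_0}\le1+2\pi N\sqrt{2J_N}$.

For $|\phi-\varphi|>\eta$ we have $|a(\phi)^*a(\varphi)|\le\pi/(N\eta)$. Also $\sum_i\beta_i\theta_i|s_i|^2=O_P(J_N)$ and $\sup_\phi\sum_i|a(\phi)^*w_i|^2=O_P(N)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:far}
\sup_{|\phi-\varphi|>\eta}Q(\phi)\le\log N+O_P\big(1+\sqrt{J_N}+J_N/N^2\big).
\end{equation}
The estimator succeeds when $Q(\varphi)$ exceeds this supremum. If $J_N\le(\log N)^{3/2}$, the error term is $o_P(\log N)$, and the claim follows.

Otherwise, the whole right-hand side of \eqref{eq:far} is $o_P(J_N)$. Let $j(t)=t^2/(1+t)$. For $0<\lambda\le1/2$, we have $j'(t)\le2t/(1+t)$ and $1+\lambda t\le\frac32(1+\lambda j(t))$, so
\[
\log(1+\lambda\theta)-\lambda\log(1+\theta)=\int_0^\theta\frac{\lambda(1-\lambda)t\,dt}{(1+\lambda t)(1+t)}\ge\frac16\log\big(1+\lambda j(\theta)\big).
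\]
Hence $\EE e^{-\lambda\mathcal I_N}\le(1+\lambda J_N)^{-1/6}$, and $P(\mathcal I_N\le x)\le e(1+J_N/x)^{-1/6}$ for $x\ge2$. In this case the estimator therefore succeeds with probability tending to one.

Finally, estimating the textures replaces $\beta_i$ by $\hat\beta_i=p_1\tau_i/(\hat\tau_i(\hat\tau_i+p_1))$. If $J_N\le\sqrt N$, then $\theta_i\le1+\sqrt N$, so $\EE(\hat\tau_i/\tau_i-1)^2=O(1/N)$. With probability tending to one, $|\hat\beta_i-\beta_i|\le C\beta_i|\hat\tau_i/\tau_i-1|$ for all $i$. Thus $\Vert\hat\beta-\beta\Vert=O_P(\sqrt{J_N/N})$.

Also $\sup_\phi\sum_i|a(\phi)^*z_i|^4=O_P(N)$. For the signal part, this follows from $\sum_i\theta_i^2=O(N)$. For the noise part, it follows from Gaussian concentration of the $\ell^4$ norm and a union bound over a grid of mesh $N^{-2}$. By the Cauchy--Schwarz inequality, $Q$ changes by $O_P(\sqrt{J_N})$ uniformly in $\phi$. This is absorbed in the error term of \eqref{eq:far}. \qed

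\medskip
For Corollary~\ref{co:4} we compute the limit of $\mathcal I_N/\log N$. In each case $J_N=O_P(\log N)$, so Item 2 of Theorem~\ref{th:4} applies with estimated textures.

If $\int t^{-2}\nu(dt)<\infty$, dominated convergence and the law of large numbers give $\sum_i(\theta_i-\log(1+\theta_i))/\log N\to h^2$. The conditional variance of $\mathcal I_N$ is $\sum_i\theta_i^2=O_P(\log N)$. Thus $\mathcal I_N/\log N\to h^2$.

For index $1<\alpha<2$, integration by parts gives
\[
\EE\mathcal I_N\sim bnp_1^\alpha\int_0^\infty\frac{\theta^{1-\alpha}}{1+\theta}\,d\theta=\frac{\pi bnp_1^\alpha}{|\sin\pi\alpha|}=h^\alpha\log N .
\]
The terms with $\theta_i\le1$ have total variance $O(\log N)$. For $1<q<\alpha$, the $q$-th absolute moments of the other terms sum to $O(\log N)$. The Chebyshev and von Bahr--Esseen inequalities give $\mathcal I_N/\log N\to h^\alpha$.

For index $\alpha<1$, \eqref{eq:poisson} gives $\sum_i\theta_i|s_i|^2/\log N\Rightarrow hS_\alpha$, while $\EE\sum_i\log(1+\theta_i)=O((\log N)^\alpha)$. Thus $\mathcal I_N/\log N\Rightarrow hS_\alpha$, whose law is continuous. Letting $\varepsilon$ and $\eta$ tend to zero in Theorem~\ref{th:4} completes the proof. \qed

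\begin{thebibliography}{99}
\bibitem[Bai and Silverstein(1998)]{BS} Bai, Z.D., Silverstein, J.W., 1998. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. Ann. Probab. 26, 316--345.
\bibitem[Baik et al.(2005)]{BBP} Baik, J., Ben Arous, G., P\'ech\'e, S., 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab. 33, 1643--1697.
\bibitem[Banerjee and Ma(2018)]{BM} Banerjee, D., Ma, Z., 2018. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. Preprint.
\bibitem[Behne and Reeves(2022)]{BR} Behne, J.K., Reeves, G., 2022. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. Proc. AISTATS.
\bibitem[Couillet(2015)]{Cou} Couillet, R., 2015. Robust spiked random matrices and a robust G-MUSIC estimator. J. Multivariate Anal. 140, 139--161. arXiv:1404.7685.
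\bibitem[Couillet et al.(2015)]{CPS} Couillet, R., Pascal, F., Silverstein, J.W., 2015. The random matrix regime of Maronna's M-estimator with elliptically distributed samples. J. Multivariate Anal. 139, 56--78.
\bibitem[De and Kunisky(2025)]{DK} De, D., Kunisky, D., 2025. Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.
\bibitem[El Alaoui and Jordan(2018)]{EJ} El Alaoui, A., Jordan, M.I., 2018. Detection limits in the high-dimensional spiked rectangular model. Proc. COLT.
\bibitem[Ferreira and Metz(2026)]{FM} Ferreira, L.S., Metz, F.L., 2026. BBP transition and the leading eigenvector of the spiked Wigner model with inhomogeneous noise. arXiv:2604.18523.
\bibitem[Hong et al.(2023)]{HYFB} Hong, D., Yang, F., Fessler, J.A., Balzano, L., 2023. Optimally weighted PCA for high-dimensional heteroscedastic data. SIAM J. Math. Data Sci. 5, 222--250.
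\bibitem[Janson(1997)]{Jan} Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.
\bibitem[Kunisky et al.(2019)]{KWB} Kunisky, D., Wein, A.S., Bandeira, A.S., 2019. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. Preprint.
\bibitem[LePage et al.(1981)]{LWZ} LePage, R., Woodroofe, M., Zinn, J., 1981. Convergence to a stable distribution via order statistics. Ann. Probab. 9, 624--632.
\bibitem[Maronna(1976)]{Mar} Maronna, R.A., 1976. Robust M-estimators of multivariate location and scatter. Ann. Statist. 4, 51--67.
\bibitem[Ollila et al.(2012)]{OTKP} Ollila, E., Tyler, D.E., Koivunen, V., Poor, H.V., 2012. Complex elliptically symmetric distributions: survey, new results and applications. IEEE Trans. Signal Process. 60, 5597--5625.
\bibitem[Olshanski and Vershik(1996)]{OV} Olshanski, G., Vershik, A., 1996. Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. Amer. Math. Soc. Transl. (2) 175, 137--175.
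\bibitem[Onatski(2014)]{Ona14} Onatski, A., 2014. Detection of weak signals in high-dimensional complex-valued data. Random Matrices Theory Appl. 3.
\bibitem[Onatski et al.(2013)]{OMH13} Onatski, A., Moreira, M.J., Hallin, M., 2013. Asymptotic power of sphericity tests for high-dimensional data. Ann. Statist. 41, 1204--1231.
\bibitem[Onatski et al.(2014)]{OMH14} Onatski, A., Moreira, M.J., Hallin, M., 2014. Signal detection in high dimension: the multispiked case. Ann. Statist. 42, 225--254.
\bibitem[Perry et al.(2018)]{PWBM} Perry, A., Wein, A.S., Bandeira, A.S., Moitra, A., 2018. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist. 46, 2416--2451.
\bibitem[Rubio and Mestre(2011)]{RM} Rubio, F., Mestre, X., 2011. Spectral convergence for a general class of random matrices. Statist. Probab. Lett. 81, 592--602.
\bibitem[Silverstein and Choi(1995)]{SC} Silverstein, J.W., Choi, S.-I., 1995. Analysis of the limiting spectral distribution of large dimensional random matrices. J. Multivariate Anal. 54, 295--309.
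\bibitem[Verd\'u and Han(1994)]{VH} Verd\'u, S., Han, T.S., 1994. A general formula for channel capacity. IEEE Trans. Inform. Theory 40, 1147--1157.
\bibitem[Zhang and Mondelli(2024)]{ZM} Zhang, Y., Mondelli, M., 2024. Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. Proc. NeurIPS.
\end{thebibliography}

\end{document}
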